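# A NEARLY OPTIMAL VARIABLE BRANCHING RULE FOR ZERO-ONE KNAPSACK PROBLEMS AND A SQUARE ROOT ALGORITHM FOR COMPARABLE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider the branch and bound trees that prove the optimal value of a zero-one knapsack problem with $n$ items by branching on single variables and fathoming with the linear programming bound. Let $T$ be the size of the smallest. Branching on the heaviest free item is shown to give such a tree with at most $n^{O(1/\varepsilon^2)}T^{1+\varepsilon}$ nodes, for every problem and every $0<\varepsilon\le1$. If the profit to weight ratios are distinct and the largest weight is $R$ times the smallest, a deterministic algorithm finds an optimal solution in $R\,n^{O(1/\varepsilon^2)}T^{1/2+\varepsilon}$ operations. With $R$ unrestricted, no algorithm attains an exponent of $T$ below 1 with polynomial overhead, unless the strong exponential time hypothesis fails.

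**Keywords:** Knapsack problems, branch and bound, branching rules, stable sets.

## 1. INTRODUCTION

Every branch and bound algorithm for the knapsack problem must decide which variable to branch on. Kolesar [12] takes the items in order of profit to weight ratio, and Greenberg and Hegerich [7] take the fractional variable. Oguz and Magazine [15] extend the reduction tests of Ingargiola and Korsh [10] from single variables to "stable" sets of variables. They use these sets to choose a branching variable, which need not be fractional, and they ask how difficult problems can be told from easy ones.

The natural standard for both questions is the smallest tree that any rule could produce on the given problem. Chvátal [2] shows that its size $T$ can be exponential, while Dey, Dubey and Molinaro [3] obtain polynomial trees for random data. For general zero-one programs, Dey, Dubey, Molinaro and Shah [4] show that branching on fractional variables can be exponentially worse than the smallest tree. Gläser and Pfetsch [6] show that $T$ is hard to approximate even within exponential factors. On the positive side, the recursive search of Ehrenfeucht and Haussler [5] and of Beame and Pitassi [1] finds a tree of size $n^{O(\log T)}$. The closest result known to us is that of Kolpakov and Posypkin [13]: for the subset sum problem, where profits equal weights, branching in decreasing order of weight is optimal.

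In this study we treat arbitrary profits and obtain three results.

1. On every knapsack problem, branching in decreasing order of weight gives a tree of size at most $n^{O(1/\varepsilon^2)}T^{1+\varepsilon}$ (Theorem 1). This order ignores the profits and the capacity, yet no adaptive rule has a better exponent.
2. If the ratios are distinct and the weights lie within a factor $R$ of each other, the problem can be solved in $R\,n^{O(1/\varepsilon^2)}T^{1/2+\varepsilon}$ operations (Corollary 2). The weights may have any number of digits. For polynomially bounded $R$, this nearly matches the square root saving of Montanaro's quantum branch and bound [14], whichever variable branching rule the latter is given.
3. With $R$ unrestricted, an exponent below 1 would refute the strong exponential time hypothesis. For $R\le2$, an exponent below $1/2$ would improve on the meet in the middle method for $k$-SUM with large $k$ (Theorem 3).

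Throughout, trees branch on single variables and use the linear programming bound. Cutting planes, dominance tests and branching on sums of variables are outside the comparison.

## 2. STABLE SETS AND TREE SIZE FOR THE ZERO-ONE KNAPSACK PROBLEM

We consider

$$\text{(KP)}\qquad z^*=\max\{cx:\ ax\le b,\ x\in\{0,1\}^n\},$$

with positive rational data and $n\ge2$. The items are numbered so that $a_1\ge\dots\ge a_n$. Put $\lambda_i=c_i/a_i$ and $R=a_1/a_n$. The *ratio order* lists the items by decreasing $\lambda_i$, with ties broken in a fixed way.

A *node* $v$ fixes some variables at 0 or 1 and leaves the others *free*. It defines a face $F(v)$ of $[0,1]^n$ and has the bound

$$U(v)=\max\{cx:\ x\in F(v),\ ax\le b\},$$

which is $-\infty$ if there is no such $x$. In a *tree*, the root fixes nothing, and the two children of an internal node fix one of its free variables at 0 and at 1.

**Definition.** Let $z\ge z^*$.

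(i) A tree *proves* $z$ if $U(v)\le z$ at every leaf. The least number of nodes in such a tree is $T(z)$.

(ii) The *heaviest-first tree* branches at a node $v$ of depth $k$ on $x_{k+1}$, and does so exactly when $U(v)>z$. Its number of nodes is $H(z)$.

(iii) For a vector $y$, put $e(y)=ay-b$ and $L_\mu(y)=cy-\mu e(y)$. We say that $y$ *passes* the multiplier $\mu$ if $L_\mu(y)>z$.

Part (iii) is the stability test of [15], with the multiplier allowed to vary. Indeed, suppose that a zero-one vector $y$ differs on the set $J$ from a zero-one maximizer of $L_\mu$. Then

$$L_\mu(y)=\max L_\mu-\sum_{i\in J}|c_i-\mu a_i|.$$

When $\mu$ is the optimal dual multiplier and $z$ plays the part of the lower bound, $y$ passes $\mu$ exactly when $J$ contains no stable subset.

Fixing a variable by a reduction test based on $U$ or $L_\mu$ amounts to a branching in which one child is a leaf. Such tests can therefore save at most a factor $2n+1$ over $T(z)$.

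We write $y+i$ and $y-i$ for the vector $y$ with item $i$ added or removed. Either change is called *reversing* $i$.

**Proposition 1:**

If $y,y'\in F(v)$ pass the same multiplier and $e(y)\le0\le e(y')$, then $U(v)>z$.

**Proof:**

Some convex combination $y''$ of the two has $e(y'')=0$. It is feasible, and $cy''=L_\mu(y'')>z$. •

The next result is the basis of the paper. It says that a small tree can exist only if few vectors nearly fill the knapsack and survive the stability test.

**Proposition 2:**

Let $j$ be an item, and let $\mathcal C$ be a set of zero-one vectors that agree with one another on all items of weight less than $a_j$. Suppose that each $x\in\mathcal C$ has $x_j=0$, satisfies $-a_j\le e(x)\le0$, and passes $\lambda_j$. Then, for every integer $q\ge4$,

$$|\mathcal C|^{1-3/q}\le (n+1)^{77q^2}\,T(z). \tag{1}$$

Moreover,

$$|\mathcal C|\le n^{O(\log 2R)}\,T(z). \tag{2}$$

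**Proof:**

Assume that $\mathcal C$ is nonempty, and fix a smallest tree proving $z$. For each $x\in\mathcal C$ we walk down this tree. We follow $x$, except that we reverse a few items in order to postpone reaching a leaf. The final node and a short record will nearly determine $x$. The idea of an adversary who postpones fathoming comes from games such as that of Pudlák and Impagliazzo [16].

*Masses.* Let $X$ be uniformly distributed on $\mathcal C$, and let $\Lambda=\log_2|\mathcal C|$. Given $x$, define the *mass* of item $i$ as

$$m_i(x)=-\log_2\Pr(X_i=x_i\mid X_1=x_1,\dots,X_{i-1}=x_{i-1}).$$

The masses are nonnegative and sum to $\Lambda$. We use the following form of Kraft's inequality.

> (K) At most $2^B$ vectors $x\in\mathcal C$ have prescribed values outside a given set $Q$ and satisfy $\sum_{i\in Q}m_i(x)\le B$.

To see this, generate a vector one coordinate at a time. Use the prescribed value outside $Q$, and inside $Q$ use the conditional distribution of $X_i$ given the earlier coordinates (any distribution, if this is undefined). Each vector counted in (K) is generated with probability at least $2^{-B}$.

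*Records.* A *box* is a set of the form $\{i:\ a_i\in I,\ c_i-\mu a_i\in I'\}$, where $I,I'$ are real intervals and $\mu$ is one of the $n$ ratios. There are at most $n^5+1$ boxes. A *record* is a sequence of entries of two kinds:

- an *exception*, consisting of an item $i$ and its value $x_i$;
- a box with one of the labels $0$, $1$, $*$.

Fewer than $(n+1)^7$ different entries are possible.

During the walk, an item is *live* if it is free at the current node and occurs in no entry made so far. To *settle* a box at 0 or 1 is to enter it with that label. We do this only when all its live items have that value in $x$. To *discard* a box is to enter it with the label $*$. The *loss* of a discard is the mass of the live items in the box.

*Forks.* A *$(\mu,w)$-fork* at the current node $v$ is a pair of zero-one vectors $y^-,y^+\in F(v)$ such that:

- both pass $\mu$, and both differ from $x$ only at exceptions;
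- $-w\le e(y^-)\le0\le e(y^+)\le w$;
- every live item has weight at least $w$.

Start at the root. Make $j$ an exception and discard the items of weight less than $a_j$. They are constant on $\mathcal C$, so the loss is zero. The pair $x,\ x+j$ is then a $(\lambda_j,a_j)$-fork.

To *follow* a vector $y\in F(v)$ is to move to the child whose face contains $y$. At a $(\mu,w)$-fork we carry out the first of the following three steps that applies.

**Step A: $\mu$ is the largest ratio.**

Follow $y^+$ to a leaf. If a live item $i$ had $x_i=1$ there, then $y^+-i$ and $y^+$ would contradict Proposition 1. Settle all remaining live items at 0 and end the walk.

**Step B: the live items of weight less than $2w$ have mass greater than $\Lambda/q^2$.**

Call such an item *removable* if $x_i=1$ and $\lambda_i\le\mu$, and *addable* if $x_i=0$ and $\lambda_i>\mu$. Reversing these items does not decrease $L_\mu$.

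If there is a removable item, follow $y^+$ until exactly one, say $i$, is still live. No leaf is met on the way, because Proposition 1 applies to $y^+$ and $y^+-i$. Make $i$ an exception and replace $y^-$ by $y^+-i$. Whether or not this was done, we now have $-2w\le e(y^-)\le0$.

Next, if at least two addable items are live, follow $y^-$ until exactly two, say $o$ and $o'$, are live. Again no leaf is met, because $e(y^-+o+o')\ge0$. Make both exceptions. Replace $y^+$ by the first of $y^-+o$ and $y^-+o+o'$ that has $e\ge0$, so that $e(y^+)\le2w$. If instead exactly one addable item is live, simply make it an exception.

Finally, settle the items of weight less than $2w$, at 0 if $\lambda_i\le\mu$ and at 1 otherwise. We have reached a $(\mu,2w)$-fork, with at most five new entries and no loss.

**Step C: all other cases.**

This step either raises the multiplier or ends the walk. Let $\mu'$ be the least ratio such that the items with ratios in $(\mu,\mu']$ have mass greater than $\Lambda/q$. If there is none, let $\mu'$ be the largest ratio. In both cases,

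$$\sum_{i:\ \mu<\lambda_i<\mu'}m_i(x)\le\Lambda/q. \tag{3}$$

Discard the items of weight less than $2w$, at a loss of at most $\Lambda/q^2$. With $\Delta=\mu'-\mu$, put

$$f_i=\frac{c_i-\mu a_i}{\Delta},\quad g_i=\frac{\mu'a_i-c_i}{\Delta},\quad \alpha(y)=\frac{L_\mu(y)-z}{\Delta},\quad \beta(y)=\frac{L_{\mu'}(y)-z}{\Delta}.$$

Then $f_i+g_i=a_i$ and $\alpha(y)-\beta(y)=e(y)$. Adding item $i$ changes $\alpha$ by $f_i$ and $\beta$ by $-g_i$.

Let $\eta=w/q$, and consider the $q$ disjoint intervals $(\tau,\tau+\eta)$ with $\tau=w,\,w+\eta,\,\dots,\,2w-\eta$. A live item with $g_i$ in one of them has $0<g_i<2w\le a_i$, and hence $\mu<\lambda_i<\mu'$. By (3), we can choose $\tau$ so that discarding $\{i:\tau<g_i<\tau+\eta\}$ has loss at most $\Lambda/q^2$. Do so.

For the rest of this step, a live item is *removable* if $x_i=1$ and $g_i\ge\tau+\eta$, and *addable* if $x_i=0$ and $g_i\le\tau$. Items of these two kinds are *deviant*. List the deviant items by increasing weight, with ties broken in a fixed way, and call the first the *leader*. An item leaves the list when it ceases to be live.

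We maintain a vector $y\in F(v)$ that differs from $x$ only at exceptions and has the following property.

> (+) If the leader is removable, then $\alpha(y)>0$, $\beta(y)>-\tau$, and $0\le e(y)\le a_i$ for every deviant $i$.
>
> (−) If the leader is addable, then $\beta(y)>0$, $-a_i\le e(y)\le0$ for every deviant $i$, and $\alpha(y+o)>0$ for every addable $o$.

If the leader is removable, begin with $y=y^+$. This satisfies (+), because $\beta=\alpha-e>-w\ge-\tau$. Otherwise begin with $y=y^-$. This satisfies (−), because $\beta\ge\alpha>0$ and $f_o\ge2w-\tau>0$ for every addable $o$.

Now follow $y$, with one modification. Suppose that the variable about to be branched on is the leader, and that the next item in the list is of the opposite kind. Then first make the leader an exception and reverse it in $y$.

A move without a reversal can only shorten the list and does not change the kind of the leader, so it preserves the property. A reversal also preserves it, for the following reasons.

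- If the leader $i$ is removed, then $\beta(y-i)>-\tau+g_i>0$ and $-a_i\le e(y-i)\le0$. Every addable $o$ has $a_o\ge a_i$ and $g_o<g_i$, so $f_o>f_i$ and $\alpha(y-i+o)>0$. Thus (−) holds.
- If the leader $o$ is added, then $\alpha(y+o)>0$, $\beta(y+o)>-g_o\ge-\tau$, and $0\le e(y+o)\le a_o$. Thus (+) holds.

The step stops in one of two ways.

*First way: we are about to add a leader $o$ with $\beta(y+o)>0$.* Stay at the current node and make $o$ an exception. No live item of weight less than $a_o$ is deviant. Settle these items, at 1 if $g_i\le\tau$ and at 0 otherwise. The pair $y,\ y+o$ is now a $(\mu',a_o)$-fork.

*Second way: we reach a leaf, or the list is empty.* We claim that every deviant item has its ratio in $(\mu,\mu')$. A live item with $\lambda_i\le\mu$ has $f_i\le0$ and $g_i\ge2w$, so if it is deviant it is removable. A live item with $\lambda_i\ge\mu'$ has $g_i\le0$, so if it is deviant it is addable. At a leaf, each possibility gives a pair of vectors contradicting Proposition 1:

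| Leader | Offending deviant item | Vector with $e\le0$ | Vector with $e\ge0$ | Both pass |
|---|---|---|---|---|
| removable $i$ | $i'$ with $\lambda_{i'}\le\mu$ | $y-i'$ | $y$ | $\mu$ |
| removable $i$ | $o'$ with $\lambda_{o'}\ge\mu'$ | $y-i$ | $y-i+o'$ | $\mu'$ |
| addable $o$ | $o'$ with $\lambda_{o'}\ge\mu'$ | $y$ | $y+o'$ | $\mu'$ |
| addable $o$ | $i'$ with $\lambda_{i'}\le\mu$ | $y+o-i'$ | $y+o$ | $\mu$ |

The second and fourth rows use the fact that the leader is a lightest deviant item. This proves the claim.

We may therefore settle the items with $\lambda_i\le\mu$ at 0 and those with $\lambda_i\ge\mu'$ at 1. Discard the box of all items and end the walk. By (3), this last loss is at most $\Lambda/q$.

We also need the number of reversals in Step C. Additions and removals alternate. At the first addition, $\beta(y+o)>-\tau>-2q\eta$. From one addition to the next, this value grows by $g_i-g_o\ge\eta$, where $i$ is the item removed in between and $o$ is the item newly added. Hence there are at most $2q+1$ additions, counting the one at which we stop. So Step C makes at most $4q+2$ exceptions and at most $4q+7$ entries.

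*Counting.* Each execution of Step B removes mass greater than $\Lambda/q^2$ from the live items, so there are at most $q^2$ of them. The intervals $(\mu,\mu']$ of Step C are disjoint, and all but the last have mass greater than $\Lambda/q$. So Step C is executed at most $q$ times.

The walk therefore ends, and no item is then live. Its record has at most

$$3+5q^2+q(4q+7)\le11q^2$$

entries. Its total loss is at most $q\cdot2\Lambda/q^2+\Lambda/q=3\Lambda/q$.

Suppose that we are given the final node and the record. If $i$ is an exception, then $x_i$ is listed. If it is not an exception but is fixed at the final node, then $x_i$ is its fixed value. Any other item was live when the first box containing it was entered, so the label of that box is $x_i$ or $*$.

The node and the record thus determine a set $Q$ of mass at most $3\Lambda/q$, together with all values of $x$ outside $Q$. There are at most $(n+1)^{77q^2}$ records, so (K) gives

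$$|\mathcal C|\le T(z)\,(n+1)^{77q^2}\,2^{3\Lambda/q}.$$

This is (1).

For (2), note that the construction in Step B is valid at any fork. Apply it $\lfloor\log_2R\rfloor+1$ times, starting from the initial fork. Then no item is live, the loss is zero, and the record has $O(\log2R)$ entries. •

## 3. IMPLICATIONS OF THE COUNTING BOUND

### 3.1 Implication for Branching Rules

**Theorem 1:**

For every instance of KP, every $z\ge z^*$ and every $0<\varepsilon\le1$,

$$H(z)\le n^{O(1/\varepsilon^2)}\,T(z)^{1+\varepsilon}\qquad\text{and}\qquad H(z)\le n^{O(\log2R)}\,T(z).$$

The implied constants are absolute.

**Proof:**

Let $v$ be an internal node of depth $k$ in the heaviest-first tree. Solve its relaxation by inserting the free items in ratio order. Since $U(v)>z\ge z^*$, this solution is not integral. It fills the knapsack exactly and has one fractional item $j>k$. Rounding $x_j$ down gives a vector $x$ with $-a_j<e(x)<0$ and $L_{\lambda_j}(x)=U(v)>z$.

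For fixed $k$ and $j$, different nodes give different vectors. These vectors agree on every item $i>k$, since $x_i=1$ exactly when $i$ precedes $j$ in the ratio order. In particular they agree on the items lighter than $j$. They therefore form a set $\mathcal C_{k,j}$ to which Proposition 2 applies, and

$$H(z)\le1+2n^2\max_{k,j}|\mathcal C_{k,j}|.$$

Now use (1) with $q=3+\lceil3/\varepsilon\rceil$, and use (2). •

Choosing the best $\varepsilon$ gives

$$\log T(z)\le\log H(z)\le\log T(z)+O\!\left((\log T(z))^{2/3}(\log n)^{1/3}+\log n\right).$$

Within our class of trees, this answers the classification question of [15]: the difficulty of a problem under the best branching rule is measured by one explicit tree.

The definition of $H(z^*)$ assumes that the optimal value is available for fathoming. When the ratios are distinct, this assumption is harmless.

**Proposition 3:**

Among the nodes that fix exactly $x_1,\dots,x_k$, at most $H(z)$ have $U(v)>z$. If the ratios are distinct, at most $H(z^*)$ have $U(v)\ge z^*$.

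**Proof:**

Bounds do not increase from parent to child. Every such node with $U(v)>z$ therefore belongs to the heaviest-first tree for $z$.

Now take the tree for $z^*$. A node with $U(v)\ge z^*$ that is not in this tree descends from a leaf of depth less than $k$, and both have bound exactly $z^*$. With distinct ratios, the relaxation at that leaf has a unique optimal solution, which must lie in $F(v)$. So each leaf accounts for at most one such node. •

**Corollary 1:**

If the ratios are distinct, heaviest-first branching with best-bound node selection solves KP with at most $n^{O(1/\varepsilon^2)}T(z^*)^{1+\varepsilon}$ nodes, without an initial solution.

**Proof:**

Best-bound selection branches only at nodes with $U(v)\ge z^*$. By Proposition 3, it branches at no more than $nH(z^*)$ nodes. •

No such guarantee holds for branching on the fractional variable. Since the relaxation has only one, this includes strong branching among fractional variables.

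**Proposition 4:**

For each odd $n\ge3$ there is an instance with distinct ratios and $H(z^*)\le2n+1$, on which branching on the fractional variable needs at least $2^{(n-1)/2}$ nodes.

**Proof:**

Take the weights $2^1,\dots,2^n$, and call an item odd or even according to its exponent. Let $b$ be one more than the total weight of the odd items. Choose distinct ratios in $[1,1+1/b]$ so that the ratio order of the exponents is

$$n,\ n-2,\ \dots,\ 3,\ 1,\ 2,\ 4,\ \dots,\ n-1.$$

Since $b$ is odd, $z^*\le(b-1)(1+1/b)<b$.

At any depth of the heaviest-first tree, the ranges of $ax$ on the different faces are disjoint intervals. A node whose interval does not contain $b$ is infeasible or has an integral optimum. So there is at most one internal node at each depth.

Now consider a node whose fixed items have exponents at most $h$, where $0\le h\le n-2$. Setting its free odd items to 1 and its free even items to 0 gives $|e|<2^{h+1}$. The relaxation corrects this by adding even items or removing odd items, lightest first. It therefore fills the knapsack, has bound at least $b>z^*$, and has a fractional item of exponent at most $h+2$. By induction, fractional branching fathoms no node of depth at most $(n-3)/2$. •

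On the other hand, the exact optimality found in [13] for subset sum does not extend to general profits, even up to a polynomial factor. Thus the first bound of Theorem 1 cannot be replaced by $n^{O(1)}T(z)$.

**Proposition 5:**

For infinitely many $n$ there are an instance and a bound $z\ge z^*$ with $H(z)\ge2^{\Omega(\sqrt n)}\,T(z)$.

**Proof:**

Take one item, with variable $x_0$, of weight and profit 2. Add levels $s=1,\dots,k$, each consisting of $3k$ items of weight $w_s=(8k)^s$ and profit $w_s(1-\sigma_s\varphi_s)$. Here $\sigma_s=(-1)^s$, and the positive numbers $\varphi_s$ are defined by

$$\varphi_s=\varphi_1+k\sum_{p<s}\varphi_pw_p\quad(s\le k+1),\qquad \varphi_{k+1}=1.$$

Let $d_s$ be the sum over level $s$ of $x_i$ if $\sigma_s=1$, and of $1-x_i$ otherwise. Put

$$e_s=2x_0-1+\sum_{p<s}\sigma_pw_p(d_p-k).$$

On the unit cube, $|e_s|\le w_s-1$ for $s\le k$. Choose $b$ so that $e=e_{k+1}$. Then, for a constant $t$,

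$$cx=t+e(x)-\sum_s\varphi_sw_s(d_s-k).$$

Let $z=t-\varphi_1$. Every point with $e\le-1$ has $cx\le z$, so a node is fathomed if $|e|\ge1$ throughout its face. Since $e$ is odd at zero-one vectors, $z\ge z^*$. Points with every $d_s=k$ and $x_0=1/2$ are feasible and have value $t$. Hence $H(z)\ge C^k$, where $C=\binom{3k}{k}\ge2^k$.

We construct a smaller tree. A node at which levels $s,\dots,k$ are entirely free has *type $s^+$* if $\sigma_se_s\ge1$ on its face, and *type $s^-$* if $\sigma_se_s\le-1$ there. Nodes of type $(k+1)^\pm$ are fathomed. Branching first on $x_0$ gives one node of type $1^+$ and one of type $1^-$.

At a node of type $s^+$, branch on level $s$ until $d_s\ge k$ or $d_s\le k-1$ is certain. The first outcome gives $C$ nodes of type $(s+1)^-$. The second gives $\binom{3k}{k-1}\le C/2$ nodes of type $(s+1)^+$.

At a node of type $s^-$, leave level $s$ free and branch on levels $p=k,k-1,\dots,s+1$ in turn. As soon as $|d_p-k|\ge1$ is certain, $|e|\ge1$ and the node is fathomed. There remain $C^{k-s}$ nodes with $d_p=k$ for all $p>s$. At a feasible point of such a node,

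$$w_s(d_s-k)=\sigma_s(e-e_s)\ge1-|e|,$$

and therefore

$$cx\le t-|e|-\varphi_s(1-|e|)+k\sum_{p<s}\varphi_pw_p\le z.$$

These nodes are fathomed too. The subtree has at most $(2n+1)C^{k-s}$ nodes.

There are at most $C^{s-1}$ nodes of type $s^-$, and at most $(C/2)^{k-1}$ of type $k^+$. The whole tree thus has at most $k(2n+1)C^{k-1}+2^{2-k}C^k$ leaves. As $n=3k^2+1$, the result follows. •

### 3.2 Implication for Exact Algorithms

Horowitz and Sahni [8] solve KP in about $2^{n/2}$ steps by listing two halves of a solution and combining the lists by sorting. A two-list combination limited by the stability number also appears in [15]. We apply this device to the vectors that pass a suitable multiplier, and let the dividing point depend on the vector. This replaces $2^n$ by the size of the tree.

**Theorem 2:**

Given an instance of KP and an integer $M\ge1$, one can compute a feasible solution of value $z^l$ and a number $z^u\ge z^*$ with the following properties.

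(i) If $z\ge z^*$ and $H(z)<M^2$, then $z^u\le z$.

(ii) If the ratios are distinct and $H(z^*)<M^2$, then $z^l=z^u=z^*$.

The computation takes $O(n^5RM\log2M)$ arithmetic operations on numbers of polynomial length.

**Proof:**

Round each $a_i$ down to a multiple $\tilde a_i$ of $a_n/n$. For every zero-one vector $y$ we have $0\le ay-\tilde ay<a_n$, and $\tilde ay$ takes $O(n^2R)$ values.

Call an assignment to a set of items *greedy* if its ones precede its zeros in the ratio order. A *tail* is an assignment $\pi$ to the items $k,\dots,n$, for some $k$, which is not greedy but becomes greedy when item $k$ is omitted. There are at most $2n^2$ tails. Every zero-one vector that is not greedy ends in one.

For each tail $\pi$, choose items $o,i\ge k$ with $\pi_o=0$, $\pi_i=1$ and $\lambda_o\ge\lambda_i$. Put $\mu=\lambda_o$ and

$$Y_\pi=\{y\in\{0,1\}^n:\ y\text{ ends in }\pi,\ \ b-a_n<\tilde ay\le b\}.$$

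Each $y\in Y_\pi$ has $|e(y)|<a_n$. We can bring its weight to exactly $b$ by adding a fraction of $o$ or removing a fraction of $i$, and neither change decreases $L_\mu$. If $v_y$ is the node fixing $y_1,\dots,y_{k-1}$, it follows that

$$U(v_y)\ge L_\mu(y). \tag{4}$$

Different members of $Y_\pi$ give different nodes $v_y$.

The members of $Y_\pi$ are the source to sink paths in the usual dynamic programming network. A vertex records how many of the first $k-1$ items have been decided and their rounded weight, and the admissible last vertices are joined to a sink. The network has $O(n^3R)$ vertices and arcs. Give the arcs lengths so that the path of $y$ has length $L_\mu(y)$.

The algorithm is as follows.

**Step 1:** Find the best feasible vector among the $n+1$ greedy vectors. By dynamic programming, also find a most profitable vector with $\tilde ay\le b-a_n$, if there is one. All such vectors are feasible.

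**Step 2:** For each tail and each vertex of its network, list $M$ longest paths from the source to the vertex, and $M$ longest paths from the vertex to the sink. If there are fewer, list all of them. Store the true weight and profit of each.

**Step 3:** For each arc, find the best feasible vector formed by a listed path into its initial vertex, the arc itself, and a listed path out of its terminal vertex. Let $z^l$ be the best value found in Steps 1 and 3.

**Step 4:** At each vertex where both lists have $M$ members, add the smallest lengths in the two lists. Let $\gamma$ be the largest such sum over all the networks, or $-\infty$ if there is none. Put $z^u=\max(z^l,\gamma)$.

The lists of Step 2 are obtained by merging the lists of neighbouring vertices, with paths stored by pointers. In Step 3, sort one list by weight, compute running maxima of profit, and make one binary search for each member of the other list. The work is $O(M\log2M)$ per arc, which gives the stated total.

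We claim that

$$z^l=z^*\quad\text{or}\quad\gamma\ge z^*. \tag{5}$$

Suppose that $z^l<z^*$, and let $x$ be optimal. By Step 1, $x$ lies in some $Y_\pi$. Consider the first vertex on its path at which the initial segment of the path is not listed. Such a vertex exists, and the final segment from it is not listed either; otherwise Step 3 would have considered $x$ on the preceding arc. Both lists at this vertex are therefore full, and

$$\gamma\ge L_\mu(x)\ge cx=z^*.$$

This proves (5), and hence $z^u\ge z^*$.

If $\gamma$ is finite, the two lists at a vertex attaining it combine into $M^2$ distinct members of one set $Y_\pi$, each with $L_\mu\ge\gamma$. By (4), there are $M^2$ nodes that fix exactly $x_1,\dots,x_{k-1}$ and have bound at least $\gamma$. Under the hypothesis of (i), Proposition 3 gives $\gamma\le z$. Under that of (ii), it gives $\gamma<z^*$, and (5) completes the proof. •

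**Corollary 2:**

One deterministic algorithm solves every instance of KP with distinct ratios in $O(n^6R\sqrt{H(z^*)})$ operations. For every $0<\varepsilon\le1$, this is at most

$$R\,n^{O(1/\varepsilon^2)}\,T(z^*)^{1/2+\varepsilon},$$

and it is also at most $n^{O(\log2R)}\sqrt{T(z^*)}$. For arbitrary ratios, a given bound $z\ge z^*$ can be verified within the same limits, with $z$ in place of $z^*$.

**Proof:**

Apply Theorem 2 with $M=1,2,4,\dots$ until $z^l=z^u$, or, for the last statement, until $z^u\le z$. Then use $H(z)<2^{n+1}$ and Theorem 1. •

Some assumption excluding ties is needed for finding an optimal solution, unless P = NP. A subset sum problem with an exact solution has $T(z^*)=1$, however difficult that solution is to find.

### 3.3 Implication for Computational Difficulty

Corollary 1 attains the exponent $1+\varepsilon$ for arbitrary weights, and Corollary 2 attains $1/2+\varepsilon$ for comparable weights. We now give evidence that no algorithm, whether or not it uses branching, can improve on 1 and $1/2$. The reductions use the digit encoding familiar from Karp [11].

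The strong exponential time hypothesis, which originates in [9], implies that satisfiability with $p$ variables cannot be decided in time $2^{\gamma p}$ times a polynomial, for any $\gamma<1$. The $k$-SUM problem asks whether some $k$ of $n$ given integers have a prescribed sum. The meet in the middle method solves it with exponent $\lceil k/2\rceil$.

**Theorem 3:**

Let $\gamma>0$. Consider algorithms that solve instances of KP with distinct ratios in time $T(z^*)^\gamma$ times a polynomial in the input length.

(i) If such an algorithm exists for unrestricted $R$, then satisfiability of Boolean circuits with $p$ inputs can be decided in time $2^{\gamma p}$ times a polynomial in the circuit size.

(ii) If such an algorithm exists for $R\le2$, then, for each fixed $k$, $k$-SUM can be solved in time $n^{\gamma k}$ times a polynomial in the input length whose degree is independent of $k$.

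**Proof:**

(i) We may assume that the circuit has $s$ NAND gates in topological order, that the last gate is the output, and that every input is used. Introduce a zero-one variable for each input and each gate. For a gate $g$ with inputs $g'$ and $g''$, introduce a zero-one slack variable $u_g$ and the equation

$$x_{g'}+x_{g''}+2x_g+u_g=3.$$

For given $x_{g'},x_{g''}$, exactly one pair $(x_g,u_g)$ satisfies it, and its $x_g$ is the correct gate value. As equation $s+1$, require the output to equal 1.

Multiply equation $d$ by $10^{s+2-d}$ and add, obtaining $ax=b$. All the coefficients and $b$ are positive multiples of 10. On the unit cube, each equation is in error by at most 3. Hence, if the first violated equation has an integer error, then

$$|ax-b|\ge10\left(1-\tfrac3{10}-\tfrac3{100}-\cdots\right)>6. \tag{6}$$

Add one more item of weight $b-2$, and give all items distinct ratios in $[1,1+1/b]$. Every feasible point then has $ax\le cx\le ax+1$. Thus $z^*\ge b$ if the circuit is satisfiable, and $b-2\le z^*\le b-1$ otherwise.

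To bound $T(z^*)$, branch first on the extra item. If it is chosen, no other item fits, and $O(s)$ further nodes suffice. If it is not chosen, branch on all $p$ inputs, and then on $(x_g,u_g)$ gate by gate. By (6), three of the four choices at each gate are infeasible or have bound below $b-5$. The last surviving node is a single zero-one vector. Consequently $T(z^*)=O(s2^p)$, which proves (i).

(ii) We may assume that the integers $u_i$ lie in $[0,W]$ and that the target $t$ lies in $[0,kW]$. Put

$$B=kW+1,\qquad a_i=B+u_i,\qquad b=kB+t,$$

and choose distinct ratios in $[1,1+1/b]$. Then $R\le2$, and $z^*\ge b$ exactly when the $k$-SUM instance has a solution. Any node with more than $k$ variables fixed at 1 is infeasible, so $T(z^*)=O(n^{k+1})$. •

## 4. GENERALIZATION TO ZERO-ONE PROGRAMS WITH SEVERAL CONSTRAINTS

With several constraints, no branching order determined by the coefficient matrix alone can have the property of Theorem 1. Take two disjoint groups of $2h$ variables and the equations

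$$2\sum_{i\in N_1}x_i=b_1,\qquad 2\sum_{i\in N_2}x_i=b_2.$$

Given any order, name the groups so that its last variable belongs to $N_2$, and set $b_1=2h+1$, $b_2=1$. Every assignment to the first $h-1$ variables of $N_1$, with the intervening variables of $N_2$ at zero, has a feasible relaxation. The given order therefore needs at least $2^{h-1}$ nodes to prove infeasibility. Branching on $N_2$ alone needs only $4h+1$.

Our proof uses the single constraint in an essential way: an imbalance can be corrected by any sufficiently heavy item moving in the right direction. We leave open whether an efficiently computable adaptive rule attains the exponent $1+\varepsilon$ for every fixed number of constraints.

## BIBLIOGRAPHY

[1] Beame, P. and T. Pitassi, "Simplified and Improved Resolution Lower Bounds," *Proc. 37th IEEE Symposium on Foundations of Computer Science* (1996), pp. 274-282.

[2] Chvátal, V., "Hard Knapsack Problems," *Operations Research*, Vol. 28 (1980), pp. 1402-1411.

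[3] Dey, S.S., Y. Dubey and M. Molinaro, "Branch-and-Bound Solves Random Binary IPs in Polytime," *Proc. ACM-SIAM Symposium on Discrete Algorithms* (2021), pp. 579-591.

[4] Dey, S.S., Y. Dubey, M. Molinaro and P. Shah, "A Theoretical and Computational Analysis of Full Strong-Branching," arXiv:2110.10754 (2021).

[5] Ehrenfeucht, A. and D. Haussler, "Learning Decision Trees from Random Examples," *Information and Computation*, Vol. 82 (1989), pp. 231-246.

[6] Gläser, M. and M.E. Pfetsch, "On Computing Small Variable Disjunction Branch-and-Bound Trees," *Mathematical Programming*, Vol. 206 (2024).

[7] Greenberg, H. and R.L. Hegerich, "A Branch Search Algorithm for the Knapsack Problem," *Management Science*, Vol. 16 (1970), pp. 327-332.

[8] Horowitz, E. and S. Sahni, "Computing Partitions with Applications to the Knapsack Problem," *J. ACM*, Vol. 21 (1974), pp. 277-292.

[9] Impagliazzo, R. and R. Paturi, "On the Complexity of k-SAT," *Journal of Computer and System Sciences*, Vol. 62 (2001), pp. 367-375.

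[10] Ingargiola, G.P. and J.F. Korsh, "Reduction Algorithm for Zero-One Single Knapsack Problems," *Management Science*, Vol. 20 (1973), pp. 460-463.

[11] Karp, R.M., "Reducibility among Combinatorial Problems," in *Complexity of Computer Computations*, Plenum (1972), pp. 85-103.

[12] Kolesar, P.J., "A Branch and Bound Algorithm for the Knapsack Problem," *Management Science*, Vol. 13 (1967), pp. 723-735.

[13] Kolpakov, R.M. and M.A. Posypkin, "On the Best Choice of a Branching Variable in the Subset Sum Problem," *Discrete Mathematics and Applications*, Vol. 28 (2018), pp. 29-34.

[14] Montanaro, A., "Quantum Speedup of Branch-and-Bound Algorithms," *Physical Review Research*, Vol. 2 (2020), 013056.

[15] Oguz, O. and M.J. Magazine, "A Stability Concept for Zero-One Knapsack Problems and Approximation Algorithms," *INFOR*, Vol. 33 (1995).

[16] Pudlák, P. and R. Impagliazzo, "A Lower Bound for DLL Algorithms for k-SAT," *Proc. ACM-SIAM Symposium on Discrete Algorithms* (2000), pp. 128-136.
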